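# Nonreversible Langevin Splitting Schemes: Short Proofs of Ergodicity, Bias and Variance Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonreversible Langevin diffusion can be simulated by alternating a deterministic flow with a Metropolis-adjusted Langevin step. Duncan, Pavliotis and Zygalakis showed that this sampler inherits the asymptotic variance of the diffusion, and computed the first correction in the stepsize. We give a short, self-contained proof of their theorem. Its hardest ingredient, ergodicity uniformly in the stepsize, follows from one Cauchy–Schwarz inequality comparing the sampler with Brownian motion. The expansion then follows from a telescoping sum. The argument removes a Lipschitz assumption, improves the remainder from $o(h)$ to $O(h^{3/2})$ and corrects a sign. We also give direct proofs of their companion theorems on geometric ergodicity and asymptotic bias.

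## 1 Introduction

Suppose that we need the expectation $\pi(f)=\int f(x)\pi(x)\,dx$ under a smooth positive density $\pi$ whose normalising constant is unknown. One estimator is the time average of $f$ along the diffusion
$$
dX_t=\big(\nabla\log\pi(X_t)+\gamma(X_t)\big)\,dt+\sqrt2\,dW_t,\qquad \nabla\cdot(\pi\gamma)=0. \tag{1.1}
$$
The field $\gamma$ breaks reversibility while preserving $\pi$. It never increases the asymptotic variance of the estimator, and it can reduce it considerably [6, 17].

Metropolising a discretisation of (1.1) would make the chain reversible again. Duncan, Pavliotis and Zygalakis [7] therefore study the Lie–Trotter scheme with stepsize $h$,
$$
\widehat X_{k+1}=\Theta_h\circ\Phi_h(\widehat X_k). \tag{1.2}
$$
Here $\Phi_h$ is an integrator for $\dot x=\gamma(x)$, and $\Theta_h$ is a random step preserving $\pi$, such as the Metropolis-adjusted Langevin algorithm (MALA). Their analysis culminates in [7, Theorem 5.4], which we take as the main theorem. It states that, on the torus, the asymptotic variance of (1.2) is that of (1.1) plus an explicit term of order $h$.

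Their proof has two long parts. The first establishes ergodicity uniformly in $h$. Following Bou-Rabee and Hairer [2] and Fathi, Homman and Stoltz [11], it compares the chain with (1.1) in total variation. This uses strong error estimates, Pinsker's inequality, Girsanov's theorem and a minorisation for the diffusion. Other routes to such bounds for Euler schemes use couplings [9], Gaussian density estimates [14], or a change of variables conditional on a Gaussian bridge [8, Section 3].

The second part adapts the resolvent expansions of Leimkuhler, Matthews and Stoltz [13]. It passes through the exactly sampled diffusion and imports a bias theorem from [1]. A related estimate of Brosse et al. [3] assumes uniform ergodicity and identifies only the leading term.

We shorten both parts by never comparing the chain with the process (1.1). For ergodicity we compare it with Brownian motion. The two laws are not close, but a set of Brownian probability $p$ has probability at least $cp^2$ for the unadjusted chain, and this suffices. For the variance we write down an approximate solution of the chain's Poisson equation. The same function also supplies the bias estimate that is needed.

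These devices have precedents. Veretennikov [18] obtains the Markov–Dobrushin condition for diffusions by a change of measure. Our discrete inequality is an instance of the composition rule for Rényi divergences, as in [16]. The removal of the rejection step follows [2], and the expansion of MALA follows [11]. Poisson equations and correctors are used in error analysis in [5, 13, 15]. What we add is the observation that they combine into a short and complete proof.

The contributions of this paper are:

1. a proof of the variance theorem whose only analytic input beyond Taylor's formula is the solvability of the Poisson equation appearing in its statement;
2. ergodicity uniformly in $h$ for every measurable $\Phi_h$ that moves points by $O(h)$;
3. direct proofs of the geometric ergodicity and bias theorems [7, Theorems 3.2 and 5.1].

Section 2 collects notation and two basic facts. Sections 3 and 4 state the results on $\mathbb R^d$ and on the torus, and record where the statements of [7] need amending. The proofs are in Section 5 and Appendix A, and Section 6 is a discussion. The whole proof of the main theorem, Theorem 4.3, consists of Sections 5.2 and 5.3 and Appendix A.

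## 2 Properties of the diffusion and of MALA

Let $Q$ be the transition operator of $\Theta_h$, and let $Fg=g\circ\Phi_h$. The scheme (1.2) has transition operator $P=FQ$. Performing the two steps in the opposite order gives $P=QF$. All maps and functions are Borel measurable.

Except in Sections 3 and 5.1, the state space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The density $\pi>0$ and the field $\gamma$ are smooth, and $\nabla\cdot(\pi\gamma)=0$. We write $\operatorname{osc}g=\sup g-\inf g$. Markov operators increase neither $\operatorname{osc}g$ nor $\|g\|_\infty=\sup|g|$. Every $O(\cdot)$ is uniform in $x$ and in small $h$, but may depend on the fixed test functions involved.

Put
$$
s=\nabla\log\pi,\qquad \mathcal S=s\cdot\nabla+\Delta,\qquad \mathcal A=\gamma\cdot\nabla,\qquad \mathcal L=\mathcal S+\mathcal A .
$$
In $L^2(\pi)$ the operator $\mathcal S$ is symmetric and $\mathcal A$ is antisymmetric. In particular $\pi(\mathcal S\psi)=\pi(\mathcal A\psi)=0$ for smooth $\psi$.

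**Proposition 2.1.** *If $g\in L^2(\pi)$ and $\pi(g)=0$, then $-\mathcal Lu=g$ has a unique solution $u=(-\mathcal L)^{-1}g\in H^1(\mathbb T^d)$ with $\pi(u)=0$. If $g$ is smooth, so is $u$.*

*Proof.* The form $\langle-\mathcal Lu,u\rangle_\pi=\pi(|\nabla u|^2)$ is coercive on mean-zero functions by Poincaré's inequality. Apply the Lax–Milgram theorem and interior elliptic regularity [10, Chapter 6]. ∎

A Metropolis–Hastings step with proposal density $q$ accepts a move from $x$ to $y$ with probability
$$
\alpha(x,y)=\min\Big(1,\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)}\Big).
$$
MALA proposes $y=x+hs(x)+\sqrt{2h}\,G$, where $G\sim\mathcal N(0,I)$. As in [7, 11], the proposal and $\alpha$ are computed in $\mathbb R^d$, and the outcome is reduced modulo $\mathbb Z^d$. The function $\pi(x)q(y|x)\alpha(x,y)$ is symmetric and invariant under simultaneous integer shifts, so $Q$ is reversible with respect to $\pi$.

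**Lemma 2.2.** *For MALA, $\mathbb E[1-\alpha(x,y)]=O(h^{3/2})$. For smooth $\psi$,*
$$
Q\psi=\psi+h\mathcal S\psi+h^2\mathcal G_2\psi+O(h^{5/2}), \tag{2.1}
$$
*where, with $\mathcal S$ acting on $s$ componentwise,*
$$
2\mathcal G_2\psi=s\cdot(\nabla^2\psi)s+2s\cdot\nabla\Delta\psi+\Delta^2\psi-(\mathcal Ss)\cdot\nabla\psi . \tag{2.2}
$$

The proof is in Appendix A.

## 3 Geometric ergodicity on $\mathbb R^d$

In this section $h$ is fixed, $P=FQ$, and $Q$ is a Metropolis–Hastings kernel on $\mathbb R^d$. The map $\Phi_h$ is bounded on bounded sets, as is tacitly assumed in [7].

**Assumptions 3.1.**

1. There are a continuous $V\ge1$, a compact set $C$ and constants $\lambda\in(0,1)$, $b\ge0$ such that $QV\le\lambda V+b\mathbf 1_C$.
2. $\limsup_{|x|\to\infty}V(\Phi_h(x))/V(x)<1/\lambda$.
3. The set $\Phi_h^{-1}(C)$ is bounded.

**Theorem 3.2.** *Let Assumptions 3.1 hold, and let $\pi$ and $q$ be positive and continuous. Then $P$ has a unique invariant probability measure $\widehat\pi$, and there are $C_0<\infty$ and $\rho\in(0,1)$ such that*
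$$
\sup_{|g|\le V}|P^kg(x)-\widehat\pi(g)|\le C_0V(x)\rho^k,\qquad x\in\mathbb R^d,\ k\ge0 .
$$

This is [7, Theorem 3.2]. The display there omits the power on the kernel and has $\pi$ in place of $\widehat\pi$. The proof is in Section 5.1.

## 4 Asymptotic variance and bias on $\mathbb T^d$

Every result in this section holds for both $P=FQ$ and $P=QF$.

### 4.1 Ergodicity uniformly in the stepsize

The following strengthens [7, Theorem C.3] and is proved in Section 5.2.

**Proposition 4.1.** *Let $\Theta_h$ be MALA, and suppose that $\operatorname{dist}(\Phi_h(x),x)=O(h)$. For small $h$, the operator $P$ has a unique invariant probability measure $\widehat\pi$. There are $C_0,\omega>0$, independent of $h$, such that for all bounded $g$ and all $k\ge0$,*
$$
\|P^kg-\widehat\pi(g)\|_\infty\le C_0e^{-\omega kh}\operatorname{osc}g . \tag{4.1}
$$

### 4.2 Asymptotic variance

For an observable $f$, write $\bar f=f-\pi(f)$. The asymptotic variances per unit time of the diffusion and of the stationary chain are
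$$
\sigma^2(f)=2\big\langle(-\mathcal L)^{-1}\bar f,\bar f\big\rangle_\pi,\qquad
\widehat\sigma_h^2(f)=\lim_{N\to\infty}\frac hN\operatorname{Var}_{\widehat\pi}\sum_{k=0}^{N-1}f(\widehat X_k).
$$

**Assumptions 4.2.** There is an operator $\mathcal A_2$ on $C^\infty(\mathbb T^d)$ such that, for every smooth $\psi$,
$$
F\psi=\psi+h\mathcal A\psi+h^2\mathcal A_2\psi+O(h^3),\qquad \pi(\mathcal A_2\psi)=0. \tag{4.2}
$$

The second condition says that $\Phi_h$ preserves $\pi$ up to order two. These are the hypotheses of [7, Theorem 5.4], without the uniform Lipschitz condition on $\Phi_h$.

**Theorem 4.3 (main theorem).** *Let $\Theta_h$ be MALA and let Assumptions 4.2 hold. Set*
$$
\mathcal B=\begin{cases}\mathcal A_2+\mathcal A\mathcal S+\mathcal G_2,&P=FQ,\\ \mathcal A_2+\mathcal S\mathcal A+\mathcal G_2,&P=QF.\end{cases}
$$
*Then for every $f\in C^\infty(\mathbb T^d)$,*
$$
\widehat\sigma_h^2(f)=\sigma^2(f)+h\big\langle(-\mathcal L)^{-1}(2\mathcal B-\mathcal L^2)(-\mathcal L)^{-1}\bar f,\bar f\big\rangle_\pi+O(h^{3/2}). \tag{4.3}
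$$
*If $\Phi_h$ is a second order integrator, so that $\mathcal A_2=\mathcal A^2/2$, then*
$$
2\mathcal B-\mathcal L^2=2\mathcal G_2-\mathcal S^2\pm(\mathcal A\mathcal S-\mathcal S\mathcal A), \tag{4.4}
$$
*with the plus sign for $FQ$ and the minus sign for $QF$.*

The proof is in Section 5.3.

**Remark 4.4.** The statement in [7] has $\mathcal L^2-2\mathcal B$ in place of $2\mathcal B-\mathcal L^2$. The sign is lost between equations (4.13) and (4.15) of that paper, and it matters. Expanding $\mathcal S^2$ and using (2.2) gives
$$
(2\mathcal G_2-\mathcal S^2)\psi=-2\pi^{-1}\nabla\cdot\big(\pi\,(\nabla^2\log\pi)\nabla\psi\big).
$$
Take $d=1$, $\gamma=0$, $\Phi_h=\mathrm{id}$ and $f=-\mathcal Su$. The coefficient of $h$ in (4.3) is then $2\int(\log\pi)''(u')^2\pi\,dx$. This is strictly negative for any nonzero smooth $u$ supported where $(\log\pi)''<0$.

There are three smaller differences. The first display of [7, Theorem 5.4] corresponds to $QF$ and the second to $FQ$, which is why we treat both orders. Formula (2.2) corrects the explicit expression for $\mathcal G_2$ in [7, Appendix A]. Finally, we normalise $\sigma^2$ as in [7, Section 8.2], which is twice the quantity in equation (1.6) there.

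### 4.3 Asymptotic bias

Let $r\ge1$, and let $\gamma_1,\dots,\gamma_r$ be smooth fields with $\nabla\cdot(\pi\gamma_j)=0$ for $j<r$. Let $\Psi_t$ be the flow of the modified field
$$
\Gamma=\gamma+h\gamma_1+\dots+h^r\gamma_r .
$$

**Theorem 4.5.** *Suppose that $Q$ preserves $\pi$ and that $\Phi_h=\Psi_h+O(h^{r+2})$. Every invariant probability measure $\widehat\pi$ of $P$ satisfies*
$$
\widehat\pi(f)=\pi(f)+h^r\,\pi\big(\gamma_r\cdot\nabla(-\mathcal L)^{-1}\bar f\big)+O(h^{r+1}) \tag{4.5}
$$
*in each of the following cases.*

*(a) The observable $f$ is smooth, and there are linear operators $\mathcal Q_j$ on $C^\infty(\mathbb T^d)$ such that, for smooth $\psi$,*
$$
Q\psi=\psi+h\mathcal S\psi+\sum_{j=2}^{r+1}h^j\mathcal Q_j\psi+O(h^{r+2}).
$$

*(b) The observable $f$ is bounded, $\Theta_h$ is MALA, and $\Phi_h=\Psi_h+O(h^{r+2})$ holds in $C^1$.*

The proof is in Section 5.4. Case (a) is the setting of the proof of [7, Theorem 5.1], which assumes an expansion of this kind. Case (b) treats MALA without that assumption. Its $C^1$ condition is automatic when $\Phi_h(x)$ is smooth in $(h,x)$, as it is for Runge–Kutta methods.

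**Remark 4.6.** The bias theorem of [7] is stated for $f\in C^2$. Case (b) covers this class, but in the generality of (a) the class is too large.

To see this, take $d=1$, uniform $\pi$, $\Gamma=0$, and $\Theta_hx=x\pm\sqrt{2h}$ with a fair sign. Let $\chi$ be the cosine rescaled to have period one. For $h=1/(2N^2)$ with $N=3^k$ large, put $\Phi_h(x)=x+e^{-N}(1-\chi(Nx))$. Along the chain, $Nx$ modulo one evolves deterministically and tends to zero. Hence the unique invariant measure is uniform on the multiples of $1/N$. The $C^2$ function $f(x)=\sum_{j\ge1}27^{-j}\chi(3^jx)$ then has bias at least $N^{-3}=(2h)^{3/2}$, whereas (4.5) would give $O(h^{r+1})$.

## 5 Proofs of the main results

### 5.1 Geometric ergodicity on $\mathbb R^d$

The drift and minorisation steps are those of [7]. The concluding contraction adapts the proofs of Harris' theorem by Hairer and Mattingly [12] and by Cañizo and Mischler [4]. We include it because $V$ need not have bounded sublevel sets.

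*Proof of Theorem 3.2.* By Assumptions 3.1 there are a closed ball $D$ and $c\in(0,1)$ such that $\Phi_h(x)\notin C$ and $\lambda V(\Phi_h(x))\le cV(x)$ for $x\notin D$. On $D$ the function $PV$ is bounded. Thus $PV\le cV+b'\mathbf 1_D$ for some $b'>0$, and
$$
P^nV\le c^nV+B,\qquad B=b'/(1-c). \tag{5.1}
$$

The function $q(y|x)\alpha(x,y)$ is positive and continuous. Hence $P(x,\cdot)\ge\eta\nu$ for $x\in D$, where $\eta\in(0,1]$ and $\nu$ is the uniform distribution on $D$. Since $\nu(D)=1$, we also have $P^j(x,\cdot)\ge\eta^j\nu$ for $x\in D$ and $j\ge1$.

Let $\tau\ge0$ be the hitting time of $D$. Iterating $PV\le cV$ outside $D$ gives $\mathbb P_x(\tau\ge n)\le c^nV(x)$. By the Markov property at $\tau$,
$$
P^n(x,\cdot)\ge\varepsilon\big(1-c^nV(x)\big)\nu,\qquad\varepsilon=\eta^n .
$$
The signed measure $P^n(x,\cdot)-\varepsilon\nu$ has mass $1-\varepsilon$, and its negative part has mass at most $\varepsilon c^nV(x)$. For a signed measure $\mu$ of mass zero, this and (5.1) give
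$$
|\mu P^n|(1)\le(1-\varepsilon)|\mu|(1)+2\varepsilon c^n|\mu|(V),\qquad
|\mu P^n|(V)\le B|\mu|(1)+c^n|\mu|(V).
$$
Choose $n$ with $(4B+1)c^n\le\frac12$, and set $\|\mu\|=|\mu|(1)+\frac{\varepsilon}{2B}|\mu|(V)$. Then $\|\mu P^n\|\le(1-\varepsilon/2)\|\mu\|$.

By the contraction principle, $P^n$ has a unique invariant probability measure $\widehat\pi$ with $\widehat\pi(V)<\infty$. The measure $\widehat\pi P$ is another, so $\widehat\pi P=\widehat\pi$. Apply the contraction to $\delta_xP^i-\widehat\pi$ for $0\le i<n$. By (5.1) these measures have norm at most a constant times $V(x)$, so the stated bound follows. That bound implies uniqueness among all invariant probability measures. ∎

### 5.2 Ergodicity uniformly in the stepsize

*Proof of Proposition 4.1.* First let $P=FQ$ and $h\le1$. Let $K$ describe the same scheme with every proposal accepted, and let $H$ be a Brownian step:
$$
Kg(x)=\mathbb E\,g\big(x+ha(x)+\sqrt{2h}\,G\big),\qquad Hg(x)=\mathbb E\,g\big(x+\sqrt{2h}\,G\big).
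$$
Here $x+ha(x)=\Phi_h(x)+hs(\Phi_h(x))$, using a lift of $\Phi_h(x)$ nearest to $x$. By hypothesis $|a|\le M$, with $M$ independent of $h$.

Shifting the Gaussian variable by $\theta=\sqrt{h/2}\,a(x)$ gives
$$
Hg(x)=\mathbb E\Big[g\big(x+ha(x)+\sqrt{2h}\,G\big)\,e^{-\theta\cdot G-|\theta|^2/2}\Big].
$$
The exponential has second moment $e^{|\theta|^2}$. By Cauchy–Schwarz,
$$
(Hg)^2\le e^{M^2h/2}K(g^2). \tag{5.2}
$$
Put $m=\lceil1/h\rceil$, so that $1\le mh\le2$. Since $K$ preserves inequalities, $m$ applications of (5.2) give
$$
(H^mg)^2\le e^{M^2}K^m(g^2).
$$

The measure $H^m(x,\cdot)$ is $\mathcal N(x,2mhI)$ reduced modulo $\mathbb Z^d$. Its density is at least some $\kappa>0$ depending only on $d$. Therefore, if $0\le g\le1$ and $\int g\,dx\ge\frac12$,
$$
K^mg\ge K^m(g^2)\ge e^{-M^2}\kappa^2/4=:2\delta .
$$

Driven by the same noise, the chains $P$ and $K$ agree until the first rejection. By Lemma 2.2, a rejection occurs within $m$ steps with probability $O(mh^{3/2})=O(h^{1/2})$. For small $h$, uniformly over such $g$, we obtain $\delta\le P^mg\le1$.

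For any $g$ with values in $[0,1]$, one of $g$ and $1-g$ has integral at least $\frac12$. After rescaling, it follows that for every bounded $g$,
$$
\operatorname{osc}\big((FQ)^mg\big)\le(1-\delta)\operatorname{osc}g .
$$
Since $(QF)^{m+1}=Q(FQ)^mF$, both orders satisfy
$$
\operatorname{osc}(P^kg)\le(1-\delta)^{\lfloor k/(m+1)\rfloor}\operatorname{osc}g .
$$

Finally, $|P^kg(x)-P^{k+j}g(y)|\le\operatorname{osc}(P^kg)$ for all $x,y$ and $j\ge0$. Thus $P^k(x,\cdot)$ converges in total variation to a probability measure $\widehat\pi$ independent of $x$, which is necessarily the unique invariant one. Letting $j\to\infty$ and using $(m+1)h\le3$ gives (4.1). ∎

### 5.3 Asymptotic variance

*Proof of Theorem 4.3.* Applying (4.2) to the sine and cosine of period one in each coordinate shows that $\operatorname{dist}(\Phi_h(x),x)=O(h)$. By Proposition 4.1, the operator
$$
Rg=h\sum_{k\ge0}\big(P^kg-\widehat\pi(g)\big) \tag{5.3}
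$$
is bounded in the supremum norm, uniformly in $h$. Summing the stationary covariances gives
$$
\widehat\sigma_h^2(f)=2\widehat\pi(f\,Rf)-h\operatorname{Var}_{\widehat\pi}(f). \tag{5.4}
$$

Neither $F$ nor $Q$ increases the supremum norm, so we may compose (2.1) and (4.2):
$$
P\psi=\psi+h\mathcal L\psi+h^2\mathcal B\psi+O(h^{5/2}). \tag{5.5}
$$
Integrating (2.1) against $\pi$ shows that $\pi(\mathcal G_2\psi)=0$. Hence $\pi(\mathcal B\psi)=0$ for all smooth $\psi$.

We may assume that $\pi(f)=0$. Proposition 2.1 then provides smooth mean-zero functions
$$
u=(-\mathcal L)^{-1}f,\qquad v=(-\mathcal L)^{-1}\mathcal Bu ,
$$
neither of which depends on $h$. By (5.5), the function $w=u+hv$ satisfies
$$
\frac{w-Pw}{h}=-\mathcal Lu-h(\mathcal Bu+\mathcal Lv)+O(h^{3/2})=f+O(h^{3/2}). \tag{5.6}
$$

We use this identity twice. First, integrating it against $\widehat\pi$ gives $\widehat\pi(f)=O(h^{3/2})$. Since $f$ was an arbitrary smooth mean-zero function,
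$$
\widehat\pi(\psi)=\pi(\psi)+O(h^{3/2})\qquad\text{for every smooth }\psi. \tag{5.7}
$$
Second, apply $R$ to (5.6). The sum on the left telescopes, so
$$
Rf=w-\widehat\pi(w)+O(h^{3/2})=u+hv+O(h^{3/2}),
$$
where the last step uses (5.7) for $u$ and $v$.

Substitute this into (5.4), and use (5.7) for $f$, $f^2$, $fu$ and $fv$:
$$
\widehat\sigma_h^2(f)=2\langle u,f\rangle_\pi+h\langle2v-f,f\rangle_\pi+O(h^{3/2}).
$$
Since $(-\mathcal L)^{-1}\mathcal L^2u=f$, we have $2v-f=(-\mathcal L)^{-1}(2\mathcal B-\mathcal L^2)u$. This proves (4.3). Expanding $\mathcal L^2=(\mathcal S+\mathcal A)^2$ gives (4.4). ∎

### 5.4 Asymptotic bias

*Proof of Theorem 4.5.* Assume that $\pi(f)=0$, and put $u_0=(-\mathcal L)^{-1}f$ and $c=\pi(\gamma_r\cdot\nabla u_0)$.

*Case (a).* For smooth $\psi$, Taylor's formula along the flow gives
$$
F\psi=\sum_{k=0}^{r+1}\frac{h^k}{k!}(\Gamma\cdot\nabla)^k\psi+O(h^{r+2}).
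$$
Since $\pi(\Gamma\cdot\nabla\varphi)=h^r\pi(\gamma_r\cdot\nabla\varphi)$ for every smooth $\varphi$, it follows that
$$
\pi(F\psi)=\pi(\psi)+h^{r+1}\pi(\gamma_r\cdot\nabla\psi)+O(h^{r+2}).
$$
Because $Q$ preserves $\pi$, the same formula holds with $P$ in place of $F$. For $QF$ this is immediate. For $FQ$, apply the formula to each term in the expansion of $Q\psi$.

Composing the expansions of $F$ and $Q$ and comparing coefficients, we obtain
$$
P\psi=\psi+h\mathcal L\psi+\sum_{j=1}^rh^{j+1}\mathcal B_j\psi+O(h^{r+2}),
$$
where $\pi(\mathcal B_j\psi)=0$ for $j<r$ and $\pi(\mathcal B_r\psi)=\pi(\gamma_r\cdot\nabla\psi)$. We can therefore solve successively
$$
-\mathcal Lu_j=\sum_{i=1}^j\mathcal B_iu_{j-i}-c\,\mathbf 1_{\{j=r\}},\qquad j=1,\dots,r,
$$
as each right-hand side is smooth and has mean zero. The function $w=\sum_{j=0}^rh^ju_j$ satisfies
$$
(w-Pw)/h=f-h^rc+O(h^{r+1}).
$$
Integration against $\widehat\pi$ gives (4.5).

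*Case (b).* First let $P=FQ$. Put $g=-\pi^{-1}\nabla\cdot(\pi\gamma_r)$. Proposition 2.1, applied with $-\gamma$, gives a smooth mean-zero $\xi$ with $(\mathcal A-\mathcal S)\xi=g$. Let $\mu$ have density $p=1+h^r\xi$ relative to $\pi$. Integrating by parts,
$$
\mu(f)=h^r\langle\xi,-\mathcal Lu_0\rangle_\pi=h^r\langle g,u_0\rangle_\pi=h^rc .
$$

Under $\Psi_t$, densities relative to $\pi$ evolve by $\partial_tp_t=\mathcal Dp_t$, where $\mathcal D=h^rg-\Gamma\cdot\nabla$. This evolution is uniformly bounded in the supremum norm for $0\le t\le h$. Moreover,
$$
\mathcal Dp=-h^r\mathcal S\xi+O(h^{r+1}),\qquad \mathcal D^2p=O(h^r).
$$
By Taylor's formula in $t$, the image of $\mu$ under $\Psi_h$ has density
$$
p-h^{r+1}\mathcal S\xi+O(h^{r+2}). \tag{5.8}
$$
The $C^1$ hypothesis makes $\Phi_h$ a diffeomorphism for small $h$. By the change of variables formula, (5.8) also describes the density of $\mu F$.

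By reversibility, $Q$ acts on densities as it does on functions. By (2.1), it sends (5.8) to $p+O(h^{r+2})$. Hence $\|\mu P-\mu\|_{TV}=O(h^{r+2})$. Proposition 4.1 applies, and the operator (5.3) satisfies $(I-P)Rf=h(f-\widehat\pi(f))$. Consequently,
$$
|\mu(f)-\widehat\pi(f)|=h^{-1}\big|(\mu-\mu P)(Rf)\big|=O(h^{r+1})\|f\|_\infty ,
$$
which proves (4.5).

The last estimate holds for every bounded observable. The invariant measure of $QF$ is $\widehat\pi F$, and $\|\mu F-\mu\|_{TV}=O(h^{r+1})$ by (5.8). The result for $QF$ follows. ∎

## 6 Discussion

The variance theorem rests on two formulas: the one-step inequality (5.2) and the approximate Poisson equation (5.6). The first replaces the comparison with the diffusion in [7, Appendix C]. The second replaces the use of Theorem 4.1, Proposition 4.5 and Theorem 4.6 of [7]. No stochastic calculus, strong error estimate or bound on the transition density of (1.1) is required. For Theorem 3.2 the gain is smaller: the original verification is already brief, and our proof only removes its dependence on Meyn–Tweedie theory.

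The constant $\delta$ in Section 5.2 decays like $e^{-M^2}$. The argument therefore says little when the strength of $\gamma$ grows as $h\to0$. As in [7], the bias and variance expansions are proved on the torus. An extension to $\mathbb R^d$ would need weighted versions of both formulas.

## Appendix A. Expansion of the MALA step

*Proof of Lemma 2.2.* Put $z=y-x=hs(x)+\sqrt{2h}\,G$. Write $O_G(h^a)$ for a quantity bounded by $h^a$ times a fixed polynomial in $|G|$, uniformly in $x$ and $h\le1$. Its expectation is $O(h^a)$.

We have $\alpha=\min(1,e^\ell)$, where
$$
\ell=\Big[\log\pi(y)-\log\pi(x)-\tfrac12z\cdot\big(s(x)+s(y)\big)\Big]-\tfrac h4\big(|s(y)|^2-|s(x)|^2\big).
$$
The bracket is the error of the trapezoidal rule along the segment from $x$ to $y$. It equals $-\frac1{12}\nabla^3\log\pi(x)[z,z,z]+O(|z|^4)$. Hence $\ell=h^{3/2}T+O_G(h^2)$, with
$$
T=-\tfrac{\sqrt2}6\nabla^3\log\pi(x)[G,G,G]-\tfrac{\sqrt2}4\,G\cdot\nabla|s|^2(x).
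$$
Since $|\min(1,e^\ell)-1-\min(\ell,0)|\le\ell^2/2$, it follows that
$$
\alpha-1=\tfrac12h^{3/2}\big(T-|T|\big)+O_G(h^2). \tag{A.1}
$$
This proves the bound on the rejection probability.

Next, write
$$
Q\psi(x)=\mathbb E\,\psi(y)+\mathbb E\big[(\alpha-1)(\psi(y)-\psi(x))\big].
$$
Taylor's formula to fourth order in $z$ gives
$$
\mathbb E\,\psi(y)=\psi+h\mathcal S\psi+\tfrac{h^2}2\big(s\cdot(\nabla^2\psi)s+2s\cdot\nabla\Delta\psi+\Delta^2\psi\big)+O(h^{5/2}).
$$
For the remaining term, use (A.1) and $\psi(y)-\psi(x)=\sqrt{2h}\,G\cdot\nabla\psi+O_G(h)$. As $T$ is odd in $G$, we have $\mathbb E[|T|G]=0$. The Gaussian moments of orders two and four give
$$
\mathbb E[TG]=-\tfrac1{\sqrt2}\big(\Delta s+\tfrac12\nabla|s|^2\big)=-\tfrac1{\sqrt2}\,\mathcal Ss ,
$$
because $s$ is a gradient. The remaining term is therefore $-\frac{h^2}2(\mathcal Ss)\cdot\nabla\psi+O(h^{5/2})$. This proves (2.1) and (2.2). ∎

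## References

[1] A. Abdulle, G. Vilmart and K. C. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM J. Numer. Anal.* 52, 2014.

[2] N. Bou-Rabee and M. Hairer. Nonasymptotic mixing of the MALA algorithm. *IMA J. Numer. Anal.* 33, 2013.

[3] N. Brosse, A. Durmus, S. Meyn, É. Moulines and A. Radhakrishnan. Diffusion approximations and control variates for MCMC. arXiv:1808.01665.

[4] J. A. Cañizo and S. Mischler. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650.

[5] A. Debussche and E. Faou. Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.* 50, 2012.

[6] A. B. Duncan, T. Lelièvre and G. A. Pavliotis. Variance reduction using nonreversible Langevin samplers. *J. Stat. Phys.* 163, 2016.

[7] A. B. Duncan, G. A. Pavliotis and K. C. Zygalakis. Nonreversible Langevin samplers: splitting schemes, analysis and implementation. arXiv:1701.04247.

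[8] A. Durmus, A. Enfroy, É. Moulines and G. Stoltz. Uniform minorization condition and convergence bounds for discretizations of kinetic Langevin dynamics. arXiv:2107.14542.

[9] A. Eberle and M. B. Majka. Quantitative contraction rates for Markov chains on general state spaces. *Electron. J. Probab.* 24, 2019.

[10] L. C. Evans. *Partial Differential Equations*, second edition. American Mathematical Society, 2010.

[11] M. Fathi, A.-A. Homman and G. Stoltz. Error analysis of the transport properties of Metropolized schemes. arXiv:1402.6537.

[12] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. arXiv:0810.2777.

[13] B. Leimkuhler, C. Matthews and G. Stoltz. The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. *IMA J. Numer. Anal.* 36, 2016.

[14] V. Lemaire and S. Menozzi. On some non asymptotic bounds for the Euler scheme. arXiv:1001.1347.

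[15] J. C. Mattingly, A. M. Stuart and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48, 2010.

[16] I. Mironov. Rényi differential privacy. *IEEE Computer Security Foundations Symposium*, 2017.

[17] L. Rey-Bellet and K. Spiliopoulos. Variance reduction for irreversible Langevin samplers and diffusion on graphs. arXiv:1410.0255.

[18] A. Veretennikov. *Introduction to stochastic differential equations, 9: Multidimensional ergodic SDEs*. Lecture notes, HSE University, 2020.
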